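# OPTIMAL PITS AND TRANSPORTATION MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekeland and Queyranne showed that the optimal pit problem is dual to a transportation problem in Kantorovich form, which allocates the profit of the ore to the waste above it. We ask whether the allocation can be made by a map. For circular cones we find the exact threshold. An optimal map exists whenever the slope is a $C^{1,1}$ function of position. For every modulus $m$ with $m(r)/r\to\infty$ as $r\to0$, there are a slope whose gradient has modulus $m$ and a $C^\infty$ deposit with no optimal map. For square cones there is such an example with a $C^\infty$ slope. Failure requires ties: for Lipschitz slopes and any fixed convex cone shape, an optimal map exists if the optimal pit is unique up to null sets. The examples also show that Monge's problem between smooth densities in the plane can be unsolvable, both for a Riemannian metric that is $C^{1,\beta}$ for all $\beta<1$ and for a smooth multiple of the maximum norm.

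**Mathematics Subject Classification.** 49Q22, 49J45, 28A50, 90C48.

*Keywords and phrases.* Optimal pit mine design, Monge problem, singular foliations.

## 1. Introduction

Ore in an open pit can be reached only after the cone of ground above it has been removed. Ekeland and Queyranne [8] proved that a most profitable pit exists and that its optimality is certified by a transportation plan. The plan spends the profit of each point of ore on waste in its cone, and what cannot be spent equals the value of the mine.

Such a plan may divide the profit of one point among many destinations. But ore and waste both have continuous densities, and transportation problems with densities can usually be solved by maps. One may therefore hope to strengthen the theorem of [8], so that each point of ore either pays for a single point of waste or keeps its whole profit. We call such a plan *pure*.

We determine how far this is possible when the cones have a fixed shape and a slope that varies from place to place. The model is set up in Section 3. In Section 4 we build a wall of almost constant slope with an unusual property: a set filling almost all of a given region meets each fall line at most once. In Section 5 we use it to construct smooth deposits in which no optimal plan puts more than a fraction $\varepsilon$ of the ore on any one graph. For circular cones, the gradient of the slope may have any modulus of continuity $m$ with $m(r)/r\to\infty$ as $r\to0$. For square cones, the slope is $C^\infty$.

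The last two sections show that these examples are sharp in two respects. In Section 6 we prove, for Lipschitz slopes, that a pure optimal plan exists unless the walls of the optimal pits fill a non-negligible set. In Section 7 we prove that, for circular cones with a $C^{1,1}$ slope, a pure optimal plan exists for every continuous deposit. Theorem 7.4 collects the results.

## 2. Related work

The description of pits by a preorder is due to Matheron [13]. Alvarez *et al.* [1] studied isotropic slope bounds that depend on position, which correspond to our circular cones. The transportation dual, which also covers anisotropic slopes, is from [8]. That paper does not discuss maps.

For a distance cost and an absolutely continuous source, optimal maps exist on smooth Riemannian manifolds (Feldman and McCann [9]), for constant crystalline norms (Ambrosio, Kirchheim and Pratelli [2]), and for all constant norms (Champion and De Pascale [5]). Bianchini and Cavalletti [4] treat non-branching geodesic spaces, under a hypothesis that excludes atoms along transport rays.

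The closest result is that of Kell and Suhr [11, Thm. 2.16]. On a smooth globally hyperbolic Lorentz–Finsler manifold, an absolutely continuous measure that is causally related to another can be carried to it by an optimal causal map. With elevation as time, this gives the ore-to-waste part of our Proposition 7.3 for $C^\infty$ slopes. We lower the regularity to $C^{1,1}$ by a different argument, and show that it cannot be lowered further. Our proof uses corner cutting, as in Mather's shortening lemma (see [18, Ch. 8]). Suhr [17] used this method to get Hölder bounds on directions in the smooth Lorentzian setting.

It is well known that atoms along transport rays obstruct maps; Ambrosio and Pratelli [3] produce them with singular sources. Families of curves along which Lebesgue measure itself is atomic are also known. Two examples are Katok's foliation [14] and the disjoint segments in $\mathbb R^3$ described in [2]. Our task is to make such curves the *forced* routes of a transportation problem with almost regular data. To our knowledge, no counterexample with smooth densities was known for a $C^1$ Riemannian metric or for a smooth multiple of a norm. Placing different scales in disjoint time intervals, as we do, is a device familiar from Depauw [6].

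## 3. The model

Write $x=(y,z)\in\mathbb R^2\times\mathbb R$, where $z=z(x)$ is elevation. Lebesgue measure is denoted by $|\cdot|$. Throughout the paper we are given:

- a compact convex set $B\subset\mathbb R^2$ with $0$ in its interior, the *shape* of the cones;
- a Lipschitz function $a:\mathbb R^3\to(0,\infty)$, bounded and bounded away from $0$, whose reciprocal is the *slope*;
- a compact box $E\subset\mathbb R^3$ and a continuous profit density $g:E\to\mathbb R$ that is positive somewhere.

A Lipschitz curve $z\mapsto(y(z),z)$ is *admissible* if $dy/dz\in a(y,z)B$ a.e. Write $x\preceq x'$ if $x=x'$ or an admissible curve in $\mathbb R^3$ rises from $x$ to $x'$. This is a partial order, and its graph is closed by Ascoli's theorem and the convexity of $B$. Hence $\Gamma(x):=\{x'\in E:x\preceq x'\}$ satisfies the hypotheses of [8]. Write $x\ll x'$ if $(x,x')$ is interior to the graph of $\preceq$ in $\mathbb R^3\times\mathbb R^3$.

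**Lemma 3.1.**

1. *If a $C^1$ curve rises from $x$ to $x'\neq x$ with $dy/dz$ everywhere interior to $a(y,z)B$, then $x\ll x'$.*
2. *There is $\kappa>0$ such that $|y'-y|<\kappa(z'-z)$ implies $(y,z)\ll(y',z')$.*
3. *If $x\ll x'\preceq x''$ or $x\preceq x'\ll x''$, then $x\ll x''$.*

*Proof.* In (1), small $C^1$ perturbations of the curve remain admissible. Applying (1) to segments gives (2).

For (3), let $x\ll x'\preceq x''$ with $x'\ne x''$. The curve from $x'$ to $x''$ solves $dy/dz=a(y,z)b(z)$ for a measurable $b$ with values in $B$. Extend $b$ by $0$. The solution through any point near $x''$, followed downward, passes near $x'$. So that point can be reached from every point near $x$. The other case is symmetric. $\square$

A *pit* is a measurable $F\subset E$ with $\Gamma(x)\subset F$ for all $x\in F$. Problem (P) is to maximize $\int_Fg$ over all pits.

We recall the dual from [8]. Let $E^\pm$ be the closure of $\{\pm g>0\}$. Add isolated points $\alpha$ and $\omega$, and set $X=E^+\cup\{\alpha\}$ and $Y=E^-\cup\{\omega\}$. These carry the measures
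$$\mu=g^+dx+\Big(\int g^-\Big)\delta_\alpha,\qquad \nu=g^-dx+\Big(\int g^+\Big)\delta_\omega .$$
Let
$$\mathcal D:=\{(x,x')\in E^+\times E^-:x\preceq x'\}\ \cup\ (E^+\times\{\omega\})\ \cup\ (\{\alpha\}\times E^-).$$
By a *plan* we mean a measure $\pi\geq0$ with marginals $\pi_X=\mu$ and $\pi_Y=\nu$ that is concentrated on $\mathcal D\cup\{(\alpha,\omega)\}$. These are the plans of finite cost in [8]. The dual problem is
$$\min\{\pi(E^+\times\{\omega\}):\pi\text{ is a plan}\}.\tag{K}$$
By [8, Thm. 7.3], both problems have solutions and $\min(\mathrm K)=\max(\mathrm P)$.

**Definition 3.2.** A plan is *pure* if its restriction to $E^+\times Y$ is concentrated on the graph of a Borel map $T:E^+\to Y$.

## 4. A singular family of fall lines

In Sections 4 and 5 we write $y=(t,s)$, and $a$ does not depend on $z$. Fix a nondecreasing function $m:(0,\infty)\to(0,\infty)$ with
$$m(r)/r\to\infty\quad\text{as }r\to0.\tag{4.1}$$

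We will corrugate the plane $z=t$ in many thin strips. A corrugation of wavelength $\lambda$ and height of order $\lambda^2$ can focus the fall lines as strongly as we like. It changes the slope by only $O(\lambda^2)$.

**Proposition 4.1.** *Let $0<\varepsilon<1/2$. There is $\varphi\in C^1(\mathbb R^2)$, with $\varphi_t\ge1/2$ and $\varphi(t+2,s)=\varphi(t,s)+2$, such that:*

1. *The function $a:=1/|\nabla\varphi|$ is $C^1$, with $\|a-1\|_{C^1}\le\varepsilon$ and $|\nabla a(y)-\nabla a(\tilde y)|\le m(|y-\tilde y|)$ for $y\neq\tilde y$.*
2. *Exactly one solution of $\dot s=\varphi_s/\varphi_t$ passes through each point. These solutions are $2$-periodic and satisfy $|\dot s|\le1/2$. We call their graphs* leaves.
3. *Some Borel set $N\subset[0,1]^2$ with $|N|\ge1-2\varepsilon$ meets each leaf at most once.*

*Proof. Step 1: parameters.* Take disjoint open intervals $I_1,I_2,\ldots\subset(0,1)$ with dense union and total length at most $\varepsilon$. Define inductively
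$$A_k:=\exp\Big(2\sum_{j<k}L_j\Big),\qquad \varepsilon_k:=\frac{\varepsilon\,2^{-k}}{12A_k},$$
and choose $L_k>0$ as follows. The time-$L_k$ flow of $\dot\sigma=-\sin\sigma$ must take every point at distance at least $\varepsilon_k$ from $\pi\mathbb Z$ to within $\varepsilon_k/2$ of $\pi\mathbb Z$. This holds for all large $L_k$.

Choose $\chi_k\in C_c^\infty(I_k)$ with $\chi_k\ge0$ and $\int\chi_k=L_k$. Extend it to an odd $2$-periodic function. For $\lambda_k\in(0,1]$, put
$$\varphi_k:=\lambda_k^2\chi_k(t)\cos(s/\lambda_k),\qquad v_k:=\frac{\partial_s\varphi_k}{1+\partial_t\varphi_k},\qquad b_k:=\frac1{|\nabla(t+\varphi_k)|}-1 .$$
We choose $\lambda_1,\lambda_2,\dots$ in turn, each so small that:

- **(a)** $\|\varphi_k\|_{C^1}\le2^{-k-1}$, $\ |v_k|\le2\lambda_k|\chi_k|\le2^{-k}$, and $|\partial_sv_k|\le2|\chi_k|$;
- **(b)** $\|b_k\|_{C^1}\le\varepsilon2^{-k}$, and $\nabla b_k$ has modulus of continuity $2^{-k}m$;
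- **(c)** a solution of $\dot s=v_k$ that enters $I_k$ at distance at least $\varepsilon_k\lambda_k$ from $\pi\lambda_k\mathbb Z$ exits at distance less than $\varepsilon_k\lambda_k$ from it;
- **(d)** $2A_kL_k\lambda_k\le2^{-k}\min\{1,\varepsilon_1\lambda_1,\dots,\varepsilon_{k-1}\lambda_{k-1}\}$.

Conditions (a) and (d) clearly hold for small $\lambda_k$. With $\sigma=s/\lambda_k$, the equation in (c) reads
$$\dot\sigma=-\frac{\chi_k\sin\sigma}{1+\lambda_k^2\chi_k'\cos\sigma}.$$
As $\lambda_k\to0$, its flow across $I_k$ converges uniformly to the flow used to define $L_k$. This gives (c).

For (b), compute
$$|\nabla(t+\varphi_k)|^2=1+\lambda_k^2\big(2\chi_k'\cos\sigma+\chi_k^2\sin^2\sigma\big)+\lambda_k^4(\chi_k'\cos\sigma)^2 .$$
Thus $|D^ib_k|\le C_k\lambda_k^{2-i}$ for $i=0,1,2$ and small $\lambda_k$, with $C_k$ independent of $\lambda_k$. So $\nabla b_k$ has modulus $C_k\min\{r,2\lambda_k\}$. By (4.1) and the monotonicity of $m$, this is at most $2^{-k}m(r)$ for all $r$ once $\lambda_k$ is small.

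Set $\varphi:=t+\sum_k\varphi_k$. The $\varphi_k$ have disjoint supports, so
$$a=1+\sum_kb_k,\qquad v:=\varphi_s/\varphi_t=\sum_kv_k .$$
This proves (1). It also shows that $v$ is continuous and $|v|\le1/2$.

*Step 2: the leaves.* Let $s$ solve $\dot s=v$, and let $\tilde s$ solve the truncated equation $\dot s=\sum_{j<k}v_j$, with $s(t_0)=\tilde s(t_0)$. For $t_0,t_1\in[0,1]$, condition (a) and Gronwall's lemma give
$$|s(t_1)-\tilde s(t_1)|\le A_k\sum_j2\lambda_jL_j,\tag{4.2}$$
where $j$ ranges over the indices $j\ge k$ such that $I_j$ meets the interval between $t_0$ and $t_1$.

By (d), the right side is at most $2^{1-k}$. The truncated equation has unique solutions, so letting $k\to\infty$ gives uniqueness for $\dot s=v$ on $[0,1]$. Since $v$ is odd and $2$-periodic in $t$, uniqueness holds on $\mathbb R$, and every solution is symmetric about each integer. This proves (2).

*Step 3: the set $N$.* Let $K:=[0,1]\setminus\bigcup_kI_k$. For $t\in K$, let $t_k$ be the endpoint of $I_k$ nearer to $t$. Call $(t,s)\in K\times[0,1]$ *$k$-bad* if, at time $t_k$, its leaf is at distance less than $\varepsilon_k\lambda_k$ from $\pi\lambda_k\mathbb Z$.

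The interval between $t$ and $t_k$ misses $I_k$. By (d), the error (4.2) on it is therefore at most $\varepsilon_k\lambda_k$. So the truncated solution through a $k$-bad point lies, at time $t_k$, in
$$\{s\in[-1/2,3/2]:\operatorname{dist}(s,\pi\lambda_k\mathbb Z)\le2\varepsilon_k\lambda_k\}.$$
This set has length at most $12\varepsilon_k$, and the truncated flow from $t_k$ to $t$ is $A_k$-Lipschitz. For each $t\in K$, the $k$-bad values of $s$ thus have measure at most $12A_k\varepsilon_k=\varepsilon2^{-k}$.

Let $N$ consist of the points of $K\times[0,1]$ that are not $k$-bad for any $k$. It is Borel, and $|N|\ge(1-\varepsilon)^2$. Suppose a leaf met $N$ at times $t<t'$. Since $t,t'\in K$ and $\bigcup I_k$ is dense, some $I_k$ lies between them. The first point is not $k$-bad, so by (c) the second one is. This contradiction proves (3). $\square$

## 5. Deposits with no pure optimal plan

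Let $h_B$ be the support function of $B$. Let $\varphi\in C^1(\mathbb R^2)$ be such that $a:=1/h_B(\nabla\varphi)$ satisfies the assumptions of Section 3. Then
$$u(y,z):=z-\varphi(y)$$
is nondecreasing along admissible curves. Call a plane curve *critical* if it is the projection of an admissible curve on which $u$ is constant. Write $y\to\tilde y$ if a critical curve leads from $y$ to $\tilde y$.

In the next lemma, the leaves are those of Proposition 4.1, but $\varphi$ need not be the function constructed there.

**Lemma 5.1.** *Let $N\subset[0,1]^2$ be a Borel set that meets each leaf at most once. Assume that:*

- **(H1)** *if $y\in N$ and $y\to\tilde y$, then $\tilde y$ is on the leaf of $y$;*
- **(H2)** *$y\to y+(2k,0)$ for all $y\in[0,1]^2$ and all integers $k\ge1$;*
- **(H3)** *the functions $\varphi(y+(2k,0))-\varphi(y)$ are $C^\infty$.*

*Then, for every integer $M\ge1$, there are a box $E$ and $g\in C_c^\infty(\operatorname{int}E)$ with $\int g^+=1$ such that*
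$$\pi(\operatorname{graph}T)\le2(1-|N|)+1/M$$
*for every optimal plan $\pi$ and every Borel map $T:E^+\to Y$.*

*Proof.* The maps
$$S_k(y,z):=\big(y+(2k,0),\ z+\varphi(y+(2k,0))-\varphi(y)\big)$$
are smooth diffeomorphisms that preserve both volume and $u$. Take $G\in C_c^\infty((0,1)^3)$ with $0\le G\le2$ and $\int G=1$. Put
$$g:=G-\frac1M\sum_{k=1}^MG\circ S_k^{-1}.$$
The $M+1$ terms have disjoint supports. Let $E$ be a box containing them in its interior.

By (H2), $x\preceq S_kx$ on $E^+$. Dividing the profit at $x$ equally among $S_1x,\dots,S_Mx$ shows that $\min(\mathrm K)=0$. Hence the restriction of any optimal $\pi$ to $E^+\times E^-$ has marginals $g^+dx$ and $g^-dx$, and
$$\int_{E^+\times E^-}\big(u(x')-u(x)\big)\,d\pi=-\int ug\,dx=0 .$$
The integrand is nonnegative $\pi$-a.e., so it vanishes $\pi$-a.e.

Call *strand* the part of a level set of $u$ that lies over one leaf. Let
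$$A:=\{x\in E^+\cap(N\times\mathbb R):\ Tx\in E^-,\ x\preceq Tx,\ u(Tx)=u(x)\}.$$
Each strand contains at most one point of $A$. By (H1), $T$ keeps that point on its strand. So $T$ is injective on $A$, the set $T(A)$ is Borel [10, Thm. 15.1], and $T(A)$ meets each strand at most once.

The leaves are $2$-periodic, so $S_1x,\dots,S_Mx$ are distinct points of one strand. The sets $S_k^{-1}T(A)$ are therefore disjoint, and
$$\nu(T(A))=\frac1M\sum_{k=1}^M\int_{S_k^{-1}T(A)}G\ \le\ \frac1M .$$
Up to a $\pi$-null set, the part of the graph of $T$ over $N\times\mathbb R$ lies in $E^+\times T(A)$. The remaining ore has mass at most $2(1-|N|)$. $\square$

**Proposition 5.2.** *Let $B$ be the unit disc, let $m$ be as in (4.1), and let $\varepsilon>0$. There are a function $a$, with $\|a-1\|_{C^1}\le\varepsilon$ and $\nabla a$ of modulus $m$, a box $E$, and $g\in C_c^\infty(\operatorname{int}E)$ with $\int g^+=1$, such that*
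$$\pi(\operatorname{graph}T)\le\varepsilon\quad\text{for every optimal plan }\pi\text{ and every Borel }T:E^+\to Y.\tag{5.1}$$

*Proof.* Take $\varphi$ and $N$ from Proposition 4.1, with a smaller value of $\varepsilon$. An admissible curve keeps $u$ constant exactly when $dy/dz=\nabla\varphi/|\nabla\varphi|^2$. So the critical curves are the arcs of leaves, traversed with $t$ increasing. Thus (H1)–(H3) hold, and we apply Lemma 5.1 with $M$ large. $\square$

With square cones, a critical curve may wander freely along a flat face of the wall. We can then confine it to a leaf by smooth barriers of arbitrarily small height.

**Proposition 5.3.** *Let $B=[-1,1]^2$, let $\varepsilon>0$, and let $p\geq1$ be an integer. There are $a\in C^\infty$ with $\|a-1\|_{C^p}\le\varepsilon$, a box $E$, and $g\in C_c^\infty(\operatorname{int}E)$ with $\int g^+=1$, such that (5.1) holds.*

*Proof. Step 1: barriers.* Take the leaves and the set $N$ of Proposition 4.1, with $m(r)=\sqrt r$ and $|N|$ close to $1$. Label each leaf by its value at $t=0$.

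Each leaf has area zero. By surrounding the rationals with short enough intervals, we obtain a dense open set of labels, of finite length, whose leaves cover an arbitrarily small part of $[0,1]^2$. Call *gap* the union of the leaves labelled by one component of this set. Remove from $N$ all gaps and their countably many boundary leaves. Then $|N|$ is still as close to $1$ as we wish.

Mollify a leaf of the $j$-th gap. This gives a smooth $2$-periodic $f_j$ with $|f_j'|\le1/2$, and a width $w_j\in(0,1/8]$, such that the *band* $\{|s-f_j(t)|\le w_j\}$ lies in that gap.

Choose two auxiliary functions:

- a smooth even $\psi$, supported in $[-1,1]$, with $\psi'<0$ on $(0,1)$ and with $\psi'$ vanishing to infinite order at $0$;
- a smooth $\zeta$, negative for $t<3/2$, positive for $t>3/2$, vanishing to infinite order at $3/2$, and locally constant outside $[1,2]$.

Then $|\psi'|$ and $|\zeta|$ are smooth. For constants $c_j>0$, set
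$$\varphi(t,s):=t+\zeta(t)\sum_jc_j\,\psi\Big(\frac{s-f_j(t)}{w_j}\Big).$$
The bands are disjoint, so $|\varphi_s|$ is the sum of the smooth functions $|\zeta|\,c_jw_j^{-1}|\psi'|((s-f_j)/w_j)$. Take the $c_j$ so small that both series converge in every $C^k$ norm, with sums small in $C^{p+1}$. Then $\varphi_t>0$, and
$$a:=\frac1{h_B(\nabla\varphi)}=\frac1{\varphi_t+|\varphi_s|}$$
is smooth, with $\|a-1\|_{C^p}\le\varepsilon$. Since $\varphi$ is smooth, (H3) holds.

The critical curves are exactly the graphs of $1$-Lipschitz functions $s(t)$, traversed with $t$ increasing, such that $\dot s=\operatorname{sgn}\varphi_s$ at a.e. time where $\varphi_s\ne0$. Put $\delta:=s-f_j(t)$. While $0<|\delta|<w_j$, this means that
$$\dot s=\operatorname{sgn}\delta\ \text{ if }t<3/2,\qquad \dot s=-\operatorname{sgn}\delta\ \text{ if }t>3/2 .$$
So in this region $|\delta|$ increases before time $3/2$ and decreases afterwards, at rate at least $1/2$. Outside these regions, $\varphi_s=0$.

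*Step 2: (H1).* To cross a band, a critical curve must first bring $|\delta|$ from $w_j$ down to $0$, which it can complete only after time $3/2$. It must then bring $|\delta|$ from $0$ up to $w_j$, which is no longer possible. So no critical curve crosses a band.

The leaf of a point of $N$ lies in the closure of no single gap, and the gaps are dense. Hence a whole gap, with its band, separates this leaf from any other given leaf. This proves (H1).

*Step 3: (H2).* Let $y=(t,s)\in[0,1]^2$. If $y$ is in no gap, follow its leaf. If $y$ is in a gap but outside its band, follow the convex combination through $y$ of the band edge and the boundary leaf on that side. Both curves are $2$-periodic and $1$-Lipschitz, and $\varphi_s=0$ along them.

If $y$ is in a band, say with $\delta\ge0$, move with $\dot s=1$. The upper edge is reached by time $5/4$. Follow this edge, then leave it with $\dot s=-1$ so as to arrive at $(t+2k,s)$. The last leg takes time at most $1/4$, so it starts no earlier than $7/4$. The whole curve is critical.

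Lemma 5.1 now applies. $\square$

In both examples, every set $\{u\ge c\}\cap E$ is an optimal pit. We show next that ties of this kind are necessary.

## 6. Exchanging allocations

Let $\mathcal O\subset\mathcal D$ be defined like $\mathcal D$, with $\ll$ in place of $\preceq$. It is open in $X\times Y$, and we call its pairs *free*. The *tight* pairs form the compact set $\mathcal Z:=\mathcal D\setminus\mathcal O\subset E^+\times E^-$. For a plan $\pi$, let $\pi^{\rm fr}$ be the first marginal of $\pi|_{\mathcal O}$.

The cost of a plan is $\nu(\{\omega\})-\pi(\{(\alpha,\omega)\})$. So an optimal plan stays optimal when a part of $\pi|_{\mathcal D}$ is replaced by another measure on $\mathcal D$ with the same marginals.

**Lemma 6.1.** *Let $\gamma$ be a finite measure on $\mathcal O\cap(E^+\times Y)$ with $\gamma_X$ non-atomic. Then some Borel map $T$ carries $\gamma_X$ to $\gamma_Y$, with $(x,Tx)\in\mathcal O$ for $\gamma_X$-a.e. $x$.*

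*Proof.* We follow Lindenstrauss's proof of Lyapunov's theorem [12]. Write $\gamma=\sum_k\gamma_k$, with $\gamma_k$ concentrated on an open rectangle $U_k\times V_k\subset\mathcal O$. Consider the sequences $(\psi_k)$ in $L^\infty(\gamma_X)$ such that
$$\psi_k\ge0,\qquad\psi_k=0\text{ off }U_k,\qquad\sum_k\psi_k\le1,\qquad\int\psi_k\,d\gamma_X=\|\gamma_k\| .$$
They form a nonempty convex set, compact in the product of the weak-$*$ topologies. Take an extreme point. Comparing masses gives $\sum\psi_k=1$ a.e.

No two $\psi_k$ can both exceed some $\delta>0$ on a set of positive measure. Otherwise we could halve that set and shift $\pm\delta$ between the two functions on the two halves, contradicting extremality. So the $\psi_k$ are the indicators of a partition. Each $\psi_k\gamma_X$ is non-atomic, so some Borel map carries it to $(\gamma_k)_Y$. Together these maps give $T$. $\square$

We will use the following *exchange*. Let $\pi$ be optimal, let $\gamma_0,\dots,\gamma_n\le\pi|_{\mathcal D}$, and let $(x_i,x_i')\in\operatorname{supp}\gamma_i$. Assume that $(x_i,x_{i+1}')\in\mathcal O$ for all $i$ modulo $n+1$. Choose neighbourhoods $U_i\times V_i$ of $(x_i,x_i')$ with $U_i\times V_{i+1}\subset\mathcal O$. On them, choose measures $\tilde\gamma_i\le\gamma_i/(n+1)$ with a common mass $\delta>0$. Then
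$$\tilde\pi:=\pi-\sum_i\tilde\gamma_i+\frac1\delta\sum_i(\tilde\gamma_i)_X\otimes(\tilde\gamma_{i+1})_Y$$
is optimal. With $\|\cdot\|$ the total variation norm, it satisfies
$$\|\tilde\pi-\pi\|\le2(n+1)\delta,\qquad\tilde\pi^{\rm fr}=\pi^{\rm fr}+\sum_i(\tilde\gamma_i|_{\mathcal Z})_X .\tag{6.1}$$

**Lemma 6.2.** *For every optimal plan $\pi_0$ there is an optimal plan $\pi$ with $\pi^{\rm fr}\ge\pi_0^{\rm fr}$ and the following properties. Let $\Sigma:=\operatorname{supp}(\pi|_{\mathcal Z})$, and let $A$ be its projection on $E^+$. Then:*

1. *there are no $(x,x')\in\Sigma$ and $(w,w')\in\operatorname{supp}(\pi|_{\mathcal D})$ such that $(x,w')$ and $(w,x')$ are both free;*
2. *$\pi^{\rm fr}(A)=0$.*

*Proof.* The optimal plans with $\pi^{\rm fr}\ge\pi_0^{\rm fr}$ form a complete metric space for total variation. On it, $\pi\mapsto\pi(\mathcal O)$ is bounded and continuous. Ekeland's variational principle [7] gives a point $\pi$ such that
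$$\tilde\pi(\mathcal O)\le\pi(\mathcal O)+\tfrac15\|\tilde\pi-\pi\|$$
for every $\tilde\pi$ in the space. If (1) failed, we could exchange with $n=1$, $\gamma_0=\pi|_{\mathcal Z}$ and $\gamma_1=\pi|_{\mathcal D}$. By (6.1), this would gain at least $\delta$ at distance at most $4\delta$, which is impossible.

Suppose (2) fails. Then $\pi((U\cap A)\times V)>0$ for some open rectangle $U\times V\subset\mathcal O$. So the points $w\in U\cap A$ such that $(w,w')\in\operatorname{supp}(\pi|_{\mathcal D})$ for some $w'\in V$ form a set of positive volume. By Fubini's theorem, this set contains two points $w$ and $x$ with $w$ vertically below $x$. Take $(x,x')\in\Sigma$. Then $w\ll x\preceq x'$, so $(w,x')$ is free. So is $(x,w')\in U\times V$. This contradicts (1). $\square$

The *wall* of a pit $F$ is the set of points of $\operatorname{int}E$ all of whose neighbourhoods meet both $F$ and $E\setminus F$ in positive volume. It depends only on $F$ up to null sets. It is relatively closed and, by Lemma 3.1(2), meets each vertical line at most once. So it has volume zero.

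**Proposition 6.3.** *If the union of the walls of all optimal pits has volume zero, there is a pure optimal plan. This holds in particular if the optimal pit is unique up to null sets.*

*Proof.* We use a continuous form of the residual graph argument for minimum cuts [15]; similar chains appear in [11].

For an optimal $\pi$, let $S(\pi)\subset E^+$ be the set where $d\pi^{\rm fr}/d\mu>0$. Some optimal $\pi_0$ maximizes $\mu(S(\pi))$: take $\sum_k2^{-k}\pi_k$ for a maximizing sequence. We claim that $S(\pi_0)$ has full measure in $E^+$.

Suppose not. The restriction $\gamma_0$ of $\pi_0$ to $(E^+\setminus S(\pi_0))\times Y$ is then nonzero and concentrated on $\mathcal Z$. By hypothesis, there is $(x_0,x_0')\in\operatorname{supp}\gamma_0$ such that $x_0$ is interior to $E$ and lies on the wall of no optimal pit.

Consider the chains $(x_0,x_0'),\dots,(x_n,x_n')$ in $\operatorname{supp}(\pi_0|_{\mathcal D})$, with $n\ge0$, such that $(x_i,x_{i+1}')$ is free for $i<n$. Let $R$ be the set of all their endpoints $x_n$. No $w\in R$ has $(w,x_0')$ free, since by (6.1) an exchange along the closed chain would enlarge $S(\pi_0)$. In particular $\alpha\notin R$. Define
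$$U:=\{x\in\mathbb R^3:w\ll x\text{ for some }w\in R\},\qquad F:=U\cap E .$$
By Lemma 3.1, $U$ is open, $F$ is a pit, and $R\subset\overline U$. Also $\partial U$ meets each vertical line at most once, so $|\partial U|=0$.

We have $x_0\notin U$, since $w\ll x_0\preceq x_0'$ would make $(w,x_0')$ free. So $U$ misses an open cone below $x_0$. It contains an open cone above $x_0$, because $x_0\in R$. Thus $x_0$ is on the wall of $F$.

If $(w,w')\in\operatorname{supp}(\pi_0|_{\mathcal D})$ and $w'\in F\cup\{\omega\}$, then $(w,w')$ extends some chain, so $w\in R$. Therefore
$$\nu(F\cap E^-)+\pi_0(E^+\times\{\omega\})\le\mu(\overline U\cap E^+)=\mu(F\cap E^+).$$
This says that $\int_Fg\ge\min(\mathrm K)$. So $F$ is optimal, contrary to the choice of $x_0$. The claim follows.

Now apply Lemma 6.2 to $\pi_0$. Since $\pi_0^{\rm fr}(A)\le\pi^{\rm fr}(A)=0$, the claim gives $\mu(A)=0$, and so $\pi(\mathcal Z)=0$. Apply Lemma 6.1 to $\pi|_{E^+\times Y}$. $\square$

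## 7. Pure plans for circular cones

Until the end of Proposition 7.3, $B$ is the unit disc and $a\in C^{1,1}(\mathbb R^3)$, that is, $a$ has a Lipschitz gradient. The symbol $\nabla$ denotes the gradient in $y$, and a dot denotes $d/dz$. Put $e(\theta)=(\cos\theta,\sin\theta)$ and $n(\theta)=(-\sin\theta,\cos\theta)$. A *ray* is a curve $\ell(z)=(y(z),z)$, $z\in\mathbb R$, that solves the Lipschitz system
$$\dot y=a\,e(\theta),\qquad\dot\theta=-\nabla a\cdot n(\theta).\tag{7.1}$$
Rays are admissible. They are parametrized by their data $(y,e)$ at any one elevation.

Every tight pair $(x,x')$ with $x\ne x'$ lies on a ray. Indeed, by Lemma 3.1, the horizontal position of $x'$ cannot be reached from $x$ at a lower elevation. So an admissible curve from $x$ to $x'$ is time-optimal, with $z$ as time. Pontryagin's maximum principle [16] gives a nowhere vanishing $p(z)$ with $\dot y=ap/|p|$ and $\dot p=-|p|\nabla a$. This is (7.1), with $e(\theta)=p/|p|$.

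Let $[h_1,h_2]$ be the range of elevations in $E$. For two rays $\ell_-$ and $\ell_+$, let $d(z)\in[0,\pi/2]$ be half the angle between their directions $e_\pm(z)$. Define $\rho(z)\ge0$ by
$$\rho^2:=|y_+-y_-|^2+|e_-\cdot(y_+-y_-)| .$$
The condition $\rho\le\delta$ confines $y_+$ to a rectangle around $y_-$ with sides $2\delta$ and $2\delta^2$.

**Lemma 7.1.** *There are $C$ and $\tau_0\in(0,1)$ such that, for any two rays and any $q\in[h_1,h_2]$:*

1. *$\rho(z)\le C(\rho(q)+d(q))$ for all $z\in[h_1,h_2]$;*
2. *if $0<\tau\le\tau_0$ and $d(q)>2\tau^{-4}\rho(q)$, then $\ell_-(q-\tau)\ll\ell_+(q+\tau)$ and $\ell_+(q-\tau)\ll\ell_-(q+\tau)$.*

*Proof.* Abbreviate $d=d(q)$. Write $y_\pm=\bar y\pm D$ and $\theta_\pm=\theta\pm\vartheta$, with $|\vartheta(q)|=d$. Let $e=e(\theta)$, $n=n(\theta)$ and $D=\xi e+\eta n$. Unless shown otherwise, $a$ and $\nabla a$ are evaluated at $(\bar y,z)$.

We have $a(y_\pm,z)=a\pm\nabla a\cdot D+O(|D|^2)$ and $\nabla a(y_\pm,z)=\nabla a+O(|D|)$. So (7.1) gives
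$$\begin{aligned}
\dot{\bar y}\cdot e&=a\cos\vartheta+O(|D|^2), &\dot{\bar y}\cdot n&=O(|D|),\\
\dot D\cdot e&=(\nabla a\cdot D)\cos\vartheta+O(|D|^2),\qquad &\dot D\cdot n&=a\sin\vartheta+O(|D|),\\
\dot\theta&=-(\nabla a\cdot n)\cos\vartheta+O(|D|), &\dot\vartheta&=O(|D|+|\vartheta|),
\end{aligned}$$
and also $\dot D=O(|D|+|\vartheta|)$. In $\dot\xi=\dot D\cdot e+\dot\theta\eta$, the terms linear in $\eta$ cancel. Hence
$$\dot\xi=O(|\xi|+|D|^2),\qquad\dot\eta=a\sin\vartheta+O(|D|).\tag{7.2}$$
Since $|e-e_-|\le|\vartheta|$, we also have
$$|\xi-e_-\cdot D|\le|D|\,|\vartheta| .\tag{7.3}$$

On $[h_1,h_2]$, Gronwall's lemma gives first $|D|+|\vartheta|=O(\rho(q)+d)$. By (7.2) and (7.3), it then gives $\xi=O((\rho(q)+d)^2)$. Using (7.3) again proves (1).

Under the hypothesis of (2), we have $d>0$, $|D(q)|\le\tau^2d$ and, by (7.3), $|\xi(q)|\le\tau^4d^2$. The constants below do not depend on $\tau$. On $[q-\tau,q+\tau]$ we obtain in turn
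$$\vartheta=\vartheta(q)+O(\tau d),\qquad D=O(\tau d),\qquad\xi=O(\tau^3d^2),\qquad\dot\eta=a(\bar y(q),q)\sin\vartheta(q)+O(\tau d).$$
In particular, $\eta(q+\tau)+\eta(q-\tau)=O(\tau^2d)$.

Let $(\tilde\xi,\tilde\eta)$ be the affine function of $z$ that equals $-(\xi,\eta)$ at $q-\tau$ and $(\xi,\eta)$ at $q+\tau$. Then $\tilde\xi$ and its derivative are $O(\tau^2d^2)$, while $\tilde\eta$ and its derivative are $O(\tau d)$. The curve
$$\tilde y:=\bar y+\tilde\xi e+\tilde\eta n$$
goes from $y_-(q-\tau)$ to $y_+(q+\tau)$. Its velocity satisfies
$$\begin{aligned}
\dot{\tilde y}\cdot e&=\dot{\bar y}\cdot e+\dot{\tilde\xi}-\dot\theta\tilde\eta=(a+\tilde\eta\,\nabla a\cdot n)\cos\vartheta+O(\tau^2d^2)=a(\tilde y,z)\cos\vartheta+O(\tau^2d^2),\\
\dot{\tilde y}\cdot n&=\dot{\bar y}\cdot n+\dot{\tilde\eta}+\dot\theta\tilde\xi=O(\tau d).
\end{aligned}$$
Thus $|\dot{\tilde y}|^2\le a(\tilde y,z)^2(1-\sin^2\vartheta)+O(\tau^2d^2)$.

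For small $\tau$ we have $d/2\le|\vartheta|\le3\pi/4$, so $\sin^2\vartheta$ is at least a fixed multiple of $d^2$. Hence $|\dot{\tilde y}|<a(\tilde y,z)$ if $\tau_0$ is small enough, and Lemma 3.1(1) gives the first relation. Changing the signs of $\tilde\xi$ and $\tilde\eta$ gives the second. $\square$

Fix $\pi$, $\Sigma$ and $A$ as in Lemma 6.2. For $q\in[h_1,h_2]$ and $0<\tau\le\tau_0$, let
$$\Sigma_{q,\tau}:=\{(x,x')\in\Sigma:\ z(x)\le q-\tau,\ z(x')\ge q+\tau\}.$$
Let $\mathcal L_{q,\tau}$ be the compact set of rays that carry a pair of $\Sigma_{q,\tau}$. By Lemmas 7.1(2), 3.1(3) and 6.2(1), any two of these rays satisfy
$$d(q)\le2\tau^{-4}\rho(q).\tag{7.4}$$
In particular, such a ray is determined by its position $p=y(q)$. These positions form a compact set $P$. Let $e_p$ be the direction of the ray at elevation $q$, and let $\Phi_z(p)$ be its position at elevation $z$. The map $(p,z)\mapsto\Phi_z(p)$ is continuous.

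Inequality (7.4) yields only Hölder continuity of $\Phi_z$, which does not control areas. Covering by thin rectangles does.

**Lemma 7.2.** *There is $C_\tau$ such that $|\Phi_z(W)|\le C_\tau|W|$ for every compact $W\subset P$ and every $z\in[h_1,h_2]$.*

*Proof.* Constants here may depend on $\tau$. For $0<\delta\le1$, the set
$$Q(p):=\{p+v:\ |v|\le\delta,\ |v\cdot e_p|\le\delta^2\}$$
has area at least $\delta^3$. If $Q(p_-)$ meets $Q(p_+)$, the two rays satisfy $\rho(q)^2\le6\delta^2+2\delta\,d(q)$. By (7.4), $\rho(q)$ and $d(q)$ are then $O(\delta)$, and Lemma 7.1(1) gives $\rho(z)=O(\delta)$. So $\Phi_z(p_+)$ lies in a rectangle of area $O(\delta^3)$ that depends only on $p_-$ and $z$.

Take a maximal family of points $p_i\in W$ whose sets $Q(p_i)$ are disjoint. It has at most $|W^\delta|/\delta^3$ members, where $W^\delta$ is the closed $\delta$-neighbourhood of $W$. By maximality, the corresponding rectangles cover $\Phi_z(W)$. Thus $|\Phi_z(W)|\le C_\tau|W^\delta|$. Let $\delta\to0$. $\square$

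**Proposition 7.3.** *If $B$ is the unit disc and $a\in C^{1,1}$, there is a pure optimal plan.*

*Proof.* By Lemma 6.2(2), the tight part $\gamma:=\pi|_{\mathcal Z}$ has first marginal $\mu|_A$, and the free part of $\pi|_{E^+\times Y}$ has first marginal $\mu|_{E^+\setminus A}$. Lemma 6.1 replaces the free part by a map. It remains to replace $\gamma$ by a map on $A$.

The diagonal is $\gamma$-null, since $g^+g^-=0$. For every other pair in $\Sigma$, the rays through it form a nonempty compact set, and the incidence relation is closed. So we may choose such a ray $\ell(x,x')$ in a Borel way [10, Thm. 18.18]. Disintegrate $\gamma$ over this choice, as $\gamma=\int\gamma_\ell\,d\sigma(\ell)$.

*Step 1: no atoms.* On $\Sigma_{q,\tau}$, the ray $\ell(x,x')$ and its position $p$ at elevation $q$ determine each other. Let $W\subset P\times[h_1,h_2]$ be compact and null. By Lemma 7.2 and Fubini's theorem, the set
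$$\{(\Phi_z(p),z):(p,z)\in W\}$$
is null. It contains $x$ whenever $(p,z(x))\in W$. Since $\gamma_X$ is absolutely continuous, inner regularity shows that the law of $(p,z(x))$ under $\gamma|_{\Sigma_{q,\tau}}$ is absolutely continuous.

The sets $\Sigma_{q,\tau}$ with rational $q$ and $\tau$ cover $\Sigma$ off the diagonal. Hence, for $\sigma$-a.e. $\ell$, the law of $z(x)$ under $\gamma_\ell$ has no atoms.

*Step 2: the ray depends only on $x$.* Say that $x$ is *inner* on $\ell$ if $\ell$ passes through $x$ and carries a pair $(w,w')\in\Sigma$ with $z(w)<z(x)<z(w')$. Apply (7.4) with $q=z(x)$ and $\tau$ small. It shows that a point is inner on at most one ray, which we denote by $\ell_x$. The map $x\mapsto\ell_x$ has a $\sigma$-compact graph, so it is Borel.

Among the pairs of $\Sigma_{q,\tau}$ on a given ray, $x$ is inner unless $z(x)$ is minimal. By Step 1, this exception is negligible. So $\ell(x,x')=\ell_x$ for $\gamma$-a.e. pair.

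*Step 3: rearrangement.* Let $H_\ell$ and $\tilde H_\ell$ be the distribution functions of $z(x)$ and $z(x')$ under $\gamma_\ell$. Using the generalized inverse, define
$$Tx:=\ell_x\Big(\tilde H_{\ell_x}^{-1}\big(H_{\ell_x}(z(x))\big)\Big).$$
This map is Borel and defined $\gamma_X$-a.e. Since $H_\ell$ is continuous, $T$ carries the first marginal of $\gamma_\ell$ to the second. So it carries $\gamma_X$ to $\gamma_Y$. Since $\tilde H_\ell\le H_\ell$, it moves a.e. point upward along its ray. Hence $x\preceq Tx$ a.e. $\square$

Propositions 5.2, 5.3, 6.3 and 7.3 together give the main result.

**Theorem 7.4.** *In the model of Section 3:*

1. *If $B$ is the unit disc and $a\in C^{1,1}$, then (K) has a pure optimal plan for every continuous $g$.*
2. *Let $B$ be the unit disc, let $\varepsilon>0$, and let $m$ be positive and nondecreasing with $m(r)/r\to\infty$ as $r\to0$. There are a function $a$, with $\|a-1\|_{C^1}\le\varepsilon$ and $\nabla a$ of modulus $m$, a box $E$, and a $C^\infty$ deposit with $\int g^+=1$, such that every optimal plan gives mass at most $\varepsilon$ to the graph of every Borel map $E^+\to Y$.*
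3. *If $B=[-1,1]^2$, the same failure occurs with $a\in C^\infty$, as close to $1$ as desired in any given $C^p$ norm.*
4. *For every shape $B$ and every Lipschitz $a$, (K) has a pure optimal plan if the optimal pit is unique up to null sets.*

The examples also bear on Monge's original problem. They show that the theorem of [9] does not extend to metrics below $C^{1,1}$, and that the theorems of [2, 5] do not survive multiplying the norm by a smooth function.

**Corollary 7.5.** *Let $\varepsilon>0$. Give $\mathbb R^2$ the length element $\|dy\|/a(y)$, with the Euclidean norm or the maximum norm. One can choose $a$, with the regularity in Theorem 7.4(2) or 7.4(3) respectively, and two $C_c^\infty$ probability densities, such that every optimal plan for the distance cost gives mass at most $\varepsilon$ to every Borel graph.*

*Proof.* Take $a$, $\varphi$ and $N$ from Proposition 5.2 or 5.3. Let the first density be at most $2$ and supported in $(0,1)^2$. Let the second be the average of its translates by $(2k,0)$, $1\le k\le M$.

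The distance from $y$ to $\tilde y$ is the least rise of an admissible curve joining these horizontal positions. So it is at least $\varphi(\tilde y)-\varphi(y)$, with equality exactly when $y\to\tilde y$. By (H2), some plan achieves equality a.e. Hence every optimal plan does. The argument of Lemma 5.1 now applies, with leaves in place of strands. $\square$

The choice $m(r)=r\log(e+1/r)$ gives a single Riemannian metric that is $C^{1,\beta}$ for every $\beta<1$.

The barriers in Proposition 5.3 vanish to infinite order along their edges. We do not know whether square cones with a real-analytic slope always admit a pure optimal plan.

## References

[1] F. Alvarez, J. Amaya, A. Griewank and N. Strogies, A continuous framework for open pit mine planning. *Math. Methods Oper. Res.* **73** (2011) 29–54.

[2] L. Ambrosio, B. Kirchheim and A. Pratelli, Existence of optimal transport maps for crystalline norms. *Duke Math. J.* **125** (2004) 207–241.

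[3] L. Ambrosio and A. Pratelli, Existence and stability results in the $L^1$ theory of optimal transportation. In vol. 1813 of *Lect. Notes Math.* Springer (2003) 123–160.

[4] S. Bianchini and F. Cavalletti, The Monge problem for distance cost in geodesic spaces. *Comm. Math. Phys.* **318** (2013) 615–673.

[5] T. Champion and L. De Pascale, The Monge problem in $\mathbb R^d$. *Duke Math. J.* **157** (2011) 551–572.

[6] N. Depauw, Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan. *C. R. Math. Acad. Sci. Paris* **337** (2003) 249–252.

[7] I. Ekeland, On the variational principle. *J. Math. Anal. Appl.* **47** (1974) 324–353.

[8] I. Ekeland and M. Queyranne, Optimal pits and optimal transportation. *ESAIM: M2AN* **49** (2015) 1659–1670.

[9] M. Feldman and R.J. McCann, Monge's transport problem on a Riemannian manifold. *Trans. Amer. Math. Soc.* **354** (2002) 1667–1697.

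[10] A.S. Kechris, *Classical Descriptive Set Theory*. Springer (1995).

[11] M. Kell and S. Suhr, On the existence of dual solutions for Lorentzian cost functions. *Ann. Inst. H. Poincaré C* **37** (2020) 343–372. Numbering as in arXiv:1808.04393.

[12] J. Lindenstrauss, A short proof of Liapounoff's convexity theorem. *J. Math. Mech.* **15** (1966) 971–972.

[13] G. Matheron, *Paramétrage de contours optimaux*. Note géostatistique 128, Fontainebleau (1975).

[14] J. Milnor, Fubini foiled: Katok's paradoxical example in measure theory. *Math. Intelligencer* **19** (1997), no. 2, 30–32.

[15] J.-C. Picard and M. Queyranne, On the structure of all minimum cuts in a network and applications. *Math. Program. Study* **13** (1980) 8–16.

[16] L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze and E.F. Mishchenko, *The Mathematical Theory of Optimal Processes*. Interscience (1962).

[17] S. Suhr, Theory of optimal transport for Lorentzian cost functions. *Münster J. Math.* **11** (2018) 13–47.

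[18] C. Villani, *Optimal Transport: Old and New*. Springer (2009).
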